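\documentclass[review]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vv}{\mathsf{v}}

\begin{document}

\begin{frontmatter}

\title{A short derivation of the queue and server content distribution in a
discrete-time group-arrival, batch-size-dependent service queue with vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Slotted channels that transmit packets in batches and pause under light load
are modelled by the $Geo^X/G^{(a,b)}_n/1$ queue with single or multiple
vacations. For this queue Pradhan and Nandy obtained the bivariate generating
function of queue length and server content at service completions, and stated
relations leading from it to the distribution at an arbitrary slot. We derive
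both from two elementary identities, which hold in the same form for services,
vacations and waits for an arrival. Neither supplementary variable equations
nor an embedded transition matrix are needed. The proof covers every stationary
regime of the model, for general distributions with finite means and traffic
intensity below one. The generating function is recovered exactly as printed.
The arbitrary-slot relations are proved with three corrections, and an example
shows that the corrections are necessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Discrete-time queues describe communication systems that work in slots; see
Bruneel and Kim \cite{BK}. When packets are sent in batches, a common policy is
the $(a,b)$ rule of Neuts \cite{Neuts}, which sets a lower and an upper limit on
the batch size. A server with too few packets may turn to other work for a
while, and this leads to the vacation models surveyed by Doshi \cite{Doshi}.

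If the service time depends on the batch size, one wants the joint law of the
queue length and the number in service. Nandy and Pradhan \cite{NP} studied it
for Bernoulli arrivals with single and multiple vacations by the supplementary
variable technique (SVT), which they preferred to a transition probability
matrix. Tamrakar and Banerjee \cite{TB} used an embedded Markov chain for a
related model with Poisson input. More recently, Verma and Pradhan \cite{VP}
treated group arrivals with an optional second service and
queue-length-dependent vacations, again by SVT.

Our subject is the analysis of the group-arrival queue $Geo^X/G^{(a,b)}_n/1$ by
Pradhan and Nandy \cite{PN}. Their main result has two parts. The first is the
bivariate probability generating function (pgf) at service completion epochs
\cite[Eq.~(32)]{PN}. The second converts completion probabilities into
arbitrary-slot probabilities \cite[Theorem~6.1]{PN}. Their proof starts from
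eight families of difference equations, transforms six of them in the remaining
service or vacation time, assembles a generating function in three variables
and sets its kernel to zero. The normalizing constant takes a separate
calculation.

Direct probabilistic arguments are known for neighbouring models. Kim et al.\
\cite{KCC} derived queue-length pgfs of batch queues from an invariance
relation, and Chang and Takine \cite{CT} obtained a factorization for vacation
queues with a fixed batch size. The closest in method to this paper is the work
on polling systems. There, Eisenberg \cite{Eis} balanced beginnings against
completions, and Boxma et al.\ \cite{BKK} combined that balance with the
relation between the two ends of a service. Boon et al.\ \cite{BBKM} shortened
the argument by a flow balance, a form of the rate conservation law
\cite{Miy}. We borrow these ideas and claim no novelty for them. The general
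theorem of \cite{BBKM} excludes simultaneous arrivals and departures, which do
occur here, and we prove directly all that we use.

Two choices make the proof short. First, we cut the dormant time of the server
at every arrival. Each piece then behaves like a vacation during which exactly
one group arrives, so one lemma covers all states of the server. Second, we take
as unknowns the generating functions at the \emph{beginnings} of periods. All
but one of them are polynomials that can be read from the service rule, and one
linear equation gives the last. This yields the bivariate pgf. The
arbitrary-slot relations are the coefficients of a single identity, and letting
$x\uparrow1$ in that identity gives the normalizing constant. We add no
restriction to the model of \cite{PN}. However, Theorem~6.1 of \cite{PN} is not
correct as printed, and we prove it with the three corrections listed in
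Remark~\ref{corr}.

Section~\ref{MD} specifies the model and Section~\ref{SE} proves the basic
identities. The completion epoch and the arbitrary slot are treated in
Sections~\ref{JDD} and \ref{JDA}. Section~\ref{MaD} records some marginal
distributions, and Section~\ref{NR} tests the formulas on an example.

\section{Model description}\label{MD}
\begin{itemize}
\item \emph{Discrete-time set up:} Slot $k$ ends at time $k$. Customers arrive
in $(k-,k)$. Services and vacations end and begin in $(k,k+)$. This is the late
arrival system with delayed access. The buffer is infinite.

\item \emph{Arrival process:} In each slot a group arrives with probability
$\lambda\in(0,1]$. Its size has pgf $G(x)=\sum_{i\ge1}g_ix^i$ and finite mean
$\bar g$, and we put $g_i=0$ for $i\le0$. Thus the number $A_k$ of customers
arriving in slot $k$ has pgf $\bar\lambda+\lambda G(x)$, where
$\bar\lambda=1-\lambda$.

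\item \emph{Batch-service rule:} Let $1\le a\le b$. A free server who finds
$n\ge a$ customers takes $\min(n,b)$ of them. Nobody joins a service in
progress.

\item \emph{Service process:} Serving $r$ customers takes a positive integer
number of slots, with pgf $S_r^*$ and finite mean $s_r=1/\mu_r$.

\item \emph{Vacation process:} A vacation follows each service that ends with
fewer than $a$ customers waiting. Its length is a positive integer with pgf
$V^*$ and finite mean $\bar v$. If fewer than $a$ are waiting when it ends, the
server either stays dormant until at least $a$ are present (single vacation,
$\delta_p=0$) or takes a new vacation (multiple vacation, $\delta_p=1$). The
$A_k$ and the successive draws of service and vacation times are independent.

\item \emph{Traffic intensity:} We assume $\rho=\lambda\bar g/(b\mu_b)<1$.
\end{itemize}

\section{Governing identities}\label{SE}
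We divide the slots into consecutive \emph{periods}. A period of type
$r\in\{a,\dots,b\}$ is the service of a batch of size $r$. A period of type
$\vv$ is one vacation. A period of type $0$, called a \emph{wait}, is a run of
dormant slots that stops with the first slot in which a group arrives. The
number of customers arriving during a period of type $m$ has pgf $K^{(m)}$,
where
\[
K^{(r)}(x)=S_r^*(\bar\lambda+\lambda G(x)),\qquad
K^{(\vv)}(x)=H(x)=V^*(\bar\lambda+\lambda G(x)),\qquad
K^{(0)}(x)=G(x).
\]
When a period ends with $n$ customers waiting, the next period is
\begin{enumerate}
\item[(R1)] a service of $\min(n,b)$ customers, if $n\ge a$;
\item[(R2)] a vacation, if $n<a$ and the period just ended was a service, or was
a vacation and $\delta_p=1$;
\item[(R3)] a wait, in all other cases.
\end{enumerate}

At time $k-$, let $N_k$ be the queue length, not counting customers in service,
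and let $J_k$ be the type of the current period. Let $U_k$ be the number of
slots left in the current service or vacation, slot $k$ included. During a wait
$N_k<a$, and we put $U_k=0$. Then $Z_k=(N_k,J_k,U_k)$ is a Markov chain. Fix any
stationary distribution of it, and take $(Z_k,A_k)$ stationary for
$k\in\mathbb Z$. This is the setting of \cite{PN}, whose Eqs.~(1)--(8) express
the stationarity of this chain. Existence is checked in Section~\ref{exist}.

The arbitrary-slot probabilities are
\[
p_{n,r}=\Pr(N_0=n,\,J_0=r)\quad(r=0\text{ or }a\le r\le b),\qquad
Q_n=\Pr(N_0=n,\,J_0=\vv).
\]
Let $\tau=\Pr(U_0=1)$ be the probability that a service or a vacation ends in a
given slot. Almost surely one of them ends in some slot, so $\tau>0$ by
stationarity. The completion probabilities, normalized as in \cite{PN}, are
\[
p^+_{n,r}=\Pr(N_0+A_0=n,\,J_0=r\mid U_0=1),\qquad
Q^+_n=\Pr(N_0+A_0=n,\,J_0=\vv\mid U_0=1).
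\]
We write $p_n^+=\sum_{r=a}^bp^+_{n,r}$ and $E^*=\lambda/\tau$.

Call a slot \emph{first} or \emph{last} if it is the first or last slot of its
period. For each type $m$ and $|x|\le1$, put
\begin{align*}
B_m(x)&=\tau^{-1}\,\Ex\big[x^{N_0};\ J_0=m,\ \text{slot $0$ is first}\big],\\
F_m(x)&=\tau^{-1}\,\Ex\big[x^{N_0+A_0};\ J_0=m,\ \text{slot $0$ is last}\big],\\
P_m(x)&=\Ex\big[x^{N_0};\ J_0=m\big].
\end{align*}
These power series converge absolutely, and we often omit the argument $x$. For
$a\le r\le b$ the coefficients of $F_r$ are the $p^+_{n,r}$, and those of
$F_\vv$ are the $Q_n^+$. The first lemma describes what happens within a period,
and the second what happens between two periods.

\begin{lem}\label{within}
For every type $m$,
\begin{align}
F_m&=B_m\,K^{(m)},\label{end}\\
E^*(1-G)\,P_m&=B_m-F_m.\label{slot}
\end{align}
\end{lem}
\begin{proof}[\textbf{Proof}]
The period containing slot $0$ almost surely has a first slot. Indeed, the
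probability that none of the slots $-t,\dots,-1$ is last equals the probability
that none of $0,\dots,t-1$ is last, which tends to $0$. Split $F_m$ according to
the length $t$ of the period, and shift time by $t-1$:
\begin{align*}
\tau F_m&=\sum_{t\ge1}\Ex\big[x^{N_0+A_0+\dots+A_{t-1}};\
\text{slots $0,\dots,t-1$ form a period of type $m$}\big]\\
&=\Ex\big[x^{N_0+Y};\ J_0=m,\ \text{slot $0$ is first}\big].
\end{align*}
Here $Y$ counts the arrivals during the period. Given that a period of type $m$
begins in slot $0$, the variable $Y$ is independent of $N_0$ and has pgf
$K^{(m)}$. This proves (\ref{end}).

The events $\{J_1=m,\ \text{slot $1$ is not first}\}$ and
$\{J_0=m,\ \text{slot $0$ is not last}\}$ coincide, and on them $N_1=N_0+A_0$.
Take the expectation of $x^{N_1}$ on this event. By stationarity and the
independence of $A_0$ and $Z_0$,
\[
P_m-\tau B_m=(\bar\lambda+\lambda G)P_m-\tau F_m,
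\]
which is (\ref{slot}).
\end{proof}

Let $e_{n,i}$ be the coefficient of $x^{n-i}$ in $1/(1-G(x))$. Then $e_{n,n}=1$
and $e_{n,i}=\sum_{j=i+1}^ne_{n,j}g_{j-i}$ for $i<n$, so these are the numbers
of \cite[Eq.~(21)]{PN}. Define
\begin{equation}\label{dwc}
d_n=(1-\delta_p)\sum_{i=0}^ne_{n,i}Q_i^+\quad(0\le n<a),\qquad
w_n=\sum_{j=0}^{a-1}d_jg_{n-j},\qquad c_n=p_n^++Q_n^++w_n .
\end{equation}

\begin{lem}\label{between}
We have
\begin{equation}\label{B}
B_0=\sum_{n=0}^{a-1}d_nx^n,\quad
B_\vv=\sum_{n=0}^{a-1}(p_n^++\delta_pQ_n^+)x^n,\quad
B_r=c_r\ \ (a\le r<b),\quad
B_b=\sum_{n=0}^\infty c_{n+b}x^n,
\end{equation}
and, with $m$ running over all types,
\begin{equation}\label{bal}
B_0+B_\vv+\sum_{r=a}^bx^rB_r=\sum_mF_m .
\end{equation}
\end{lem}
\begin{proof}[\textbf{Proof}]
By stationarity we may compute $B_m$ in slot $1$, which is first exactly when
slot $0$ is last. By (R3), $B_0$ is the part of $F_0+(1-\delta_p)F_\vv$ of
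degree less than $a$. Since $F_0=GB_0$ by (\ref{end}),
\begin{equation}\label{cong}
(1-G)B_0\equiv(1-\delta_p)F_\vv\pmod{x^a}.
\end{equation}
Multiplying by the power series $1/(1-G)$ gives the formula for $B_0$. Hence
$F_0=\sum_nw_nx^n$, and $\tau c_n$ is the probability that some period ends in
slot $0$ with $n$ customers waiting. Now (R2) gives $B_\vv$, and (R1) gives
$B_a,\dots,B_b$. Finally, the customers waiting at the end of a period are
exactly those waiting or in service at the beginning of the next. This is
(\ref{bal}).
\end{proof}

\section{Joint distribution at a service completion epoch}\label{JDD}
Let $P^+(x,y)=\sum_{n\ge0}\sum_{r=a}^bp^+_{n,r}x^ny^r$. The next theorem
expresses it through the finitely many numbers $p_n^+$ and $Q_n^+$ with $n<b$.

\begin{thm}\label{main1}
In any stationary regime of the model of Section~\ref{MD}, for $|x|,|y|\le1$
with $x^b\ne K^{(b)}(x)$,
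\begin{equation}\label{pgf}
P^+(x,y)=\sum_{r=a}^{b-1}c_rK^{(r)}y^r+\frac{y^bK^{(b)}R}{x^b-K^{(b)}},
\end{equation}
where
\[
R=(H-1)\sum_{n=0}^{a-1}(p_n^++\delta_pQ_n^+)x^n+(G-1)\sum_{n=0}^{a-1}d_nx^n
+\sum_{r=a}^{b-1}c_r\big(K^{(r)}-x^r\big).
\]
\end{thm}
\begin{proof}[\textbf{Proof}]
Substituting (\ref{end}) into (\ref{bal}) gives
\[
\big(x^b-K^{(b)}\big)B_b=(H-1)B_\vv+(G-1)B_0
+\sum_{r=a}^{b-1}\big(K^{(r)}-x^r\big)B_r ,
\]
and the right side is $R$ by (\ref{B}). By (\ref{end}) again,
$P^+(x,y)=\sum_{r=a}^bB_rK^{(r)}y^r$.
\end{proof}

\subsection{Agreement with the printed generating function}
Formula (\ref{pgf}) is Eq.~(32) of \cite{PN} with its terms grouped differently.
To see this, note that (\ref{cong}) and $GB_0=\sum_nw_nx^n$ give
\[
(G-1)B_0=\sum_{i\ge a}w_ix^i-(1-\delta_p)\sum_{n=0}^{a-1}Q_n^+x^n .
\]
Insert this in $R$, write $c_r=(p_r^++Q_r^+)+w_r$, and collect terms:
\begin{align*}
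\big(x^b-K^{(b)}\big)P^+(x,y)
={}&\sum_{n=0}^{a-1}\big[p_n^+(H-1)+Q_n^+(\delta_pH-1)\big]x^ny^bK^{(b)}\\
&+\sum_{i=a}^{b}w_iK^{(i)}\big\{(x^b-K^{(b)})y^i+y^bK^{(b)}\big\}
+\sum_{i>b}w_ix^iy^bK^{(b)}\\
&+\sum_{n=a}^{b-1}(p_n^++Q_n^+)
\big[K^{(b)}K^{(n)}(y^b-y^n)+K^{(n)}x^by^n-K^{(b)}x^ny^b\big].
\end{align*}
(For $i=b$ the expression in braces equals $x^by^b$.) By (\ref{dwc}),
\[
w_i=(1-\delta_p)\sum_{n=0}^{a-1}Q_n^+\sum_{j=n}^{a-1}e_{j,n}g_{i-j},
\]
so the right side is, term by term, the numerator of \cite[Eq.~(32)]{PN}.
Setting $y=1$ gives the queue-length pgf \cite[Eq.~(31)]{PN}.

\begin{remark}
For $a\le r<b$, (\ref{end}) shows at once that $p^+_{n,r}$ is $c_r$ times the
coefficient of $x^n$ in $K^{(r)}$. The root-finding and partial fraction
procedures of \cite[Sections~5.1 and 5.2]{PN} serve to evaluate the formulas
numerically. They play no part in the proofs, and we do not revisit them.
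\end{remark}

\subsection{Steady-state condition}\label{exist}
For completeness we show that $\rho<1$ guarantees a stationary distribution,
by the standard drift argument going back to Foster \cite{Foster}. Put
$W_k=N_k+b\mu_bU_k$ and $\varepsilon=b\mu_b-\lambda\bar g>0$. From a state with
$U_k\ge2$, the mean increment of $W_k$ is $-\varepsilon$. From a state with
$U_k=1$ and $N_k\ge b$, it is $\lambda\bar g-b+b\mu_b(s_b-1)=-\varepsilon$. The
other states form a finite set $C$, on which it is at most $M-\varepsilon$ for
some finite $M>0$.

Start the chain in a fixed state and let $\pi_t$ be the average of the laws of
$Z_0,\dots,Z_{t-1}$. Summing the increments gives
$0\le \Ex W_t\le W_0-\varepsilon t+Mt\,\pi_t(C)$. Hence a subsequence of
$(\pi_t)$ converges pointwise to a finite measure $\pi$ with
$\pi(C)\ge\varepsilon/M$. If $\mathcal P$ is the transition kernel, then
$\pi_t\mathcal P-\pi_t\to0$, and Fatou's lemma gives $\pi\mathcal P\le\pi$. Both
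sides have the same total mass, so they are equal. Normalizing $\pi$ gives a
stationary distribution.

\section{Joint distribution at an arbitrary epoch}\label{JDA}
Put
\begin{equation}\label{omega}
\omega=\bar v\sum_{n=0}^{a-1}(p_n^++\delta_pQ_n^+)
+\sum_{n=a}^\infty c_n\,s_{\min(n,b)} .
\end{equation}
With $c_n$ expanded by (\ref{dwc}), this is the constant $\omega$ of
\cite[Eq.~(20)]{PN}.

\begin{thm}\label{main2}
In any stationary regime of the model of Section~\ref{MD}, with empty sums read
as zero,
\begin{align}
p_{n,0}&=\frac{1-\delta_p}{E^*}\sum_{i=0}^ne_{n,i}Q_i^+,
&&0\le n<a,\label{t1}\\
p_{0,r}&=\sum_{j=0}^{a-1}g_{r-j}p_{j,0}+\frac{p_r^++Q_r^+-p^+_{0,r}}{E^*},
&&a\le r\le b,\label{t2}\\
p_{n,r}&=\sum_{i=1}^ng_ip_{n-i,r}-\frac{p^+_{n,r}}{E^*},
&&n\ge1,\ a\le r<b,\label{t3}\\
p_{n,b}&=\sum_{i=1}^ng_ip_{n-i,b}+\sum_{j=0}^{a-1}g_{n+b-j}p_{j,0}
+\frac{p^+_{n+b}+Q^+_{n+b}-p^+_{n,b}}{E^*},&&n\ge1,\label{t4}\\
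Q_n&=\sum_{i=1}^ng_iQ_{n-i}+\frac{p_n^+-(1-\delta_p)Q_n^+}{E^*},
&&0\le n<a,\label{t5}\\
Q_n&=\sum_{i=1}^ng_iQ_{n-i}-\frac{Q_n^+}{E^*},&&n\ge a,\label{t6}
\end{align}
and
\begin{equation}\label{Estar}
E^*=\lambda\omega+(1-\delta_p)\sum_{n=0}^{a-1}\sum_{j=n}^{a-1}e_{j,n}Q_n^+ .
\end{equation}
\end{thm}
\begin{proof}[\textbf{Proof}]
By Lemma~\ref{within}, for $0\le x<1$,
\begin{equation}\label{P}
E^*P_m=B_m\,\frac{1-K^{(m)}}{1-G}.
\end{equation}
For $m=0$ this says $E^*P_0=B_0$, which is (\ref{t1}). Consequently
$w_n/E^*=\sum_{j<a}g_{n-j}p_{j,0}$. Now compare the coefficients of $x^n$ in
(\ref{slot}), taking $B_m$ from (\ref{B}). The types $m=a,\dots,b$ give
(\ref{t2})--(\ref{t4}), and the type $m=\vv$ gives (\ref{t5}) and (\ref{t6}).

Finally let $x\uparrow1$. For $m=r$ the fraction in (\ref{P}) equals
$\lambda(1-S_r^*(z))/(1-z)$ with $z=\bar\lambda+\lambda G(x)$, so it tends to
$\lambda s_r$. For $m=\vv$ it tends likewise to $\lambda\bar v$. Since
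$\sum_mP_m(1)=1$,
\[
E^*=B_0(1)+\lambda\Big(\bar vB_\vv(1)+\sum_{r=a}^bs_rB_r(1)\Big)
=\sum_{j=0}^{a-1}d_j+\lambda\omega ,
\]
which is (\ref{Estar}).
\end{proof}

\begin{remark}\label{corr}
Theorem~\ref{main2} differs from Theorem~6.1 of \cite{PN}, that is, from
Eqs.~(44)--(51) there, in three respects.
\begin{enumerate}
\item[(i)] In the printed versions of (\ref{t2}) and (\ref{t4}), the sum
containing $p_{j,0}$ is also divided by $E^*$. It should not be. (That sum also
carries a factor $1-\delta_p$, which is redundant by (\ref{t1}).)
\item[(ii)] The printed version of (\ref{t4}) lacks the term
$\sum_{i=1}^ng_ip_{n-i,b}$.
\item[(iii)] The printed statement lacks the factor $1-\delta_p$ in (\ref{t1})
and (\ref{Estar}). This matters only for multiple vacations, and the proof in
\cite{PN} does use the constant (\ref{Estar}).
\end{enumerate}
Relations (\ref{t3}), (\ref{t5}) and (\ref{t6}) have the printed form.
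\end{remark}

\section{Marginal distributions}\label{MaD}
The limits taken in (\ref{P}) also give the law of the state of the server:
\[
\Pr(J_0=0)=\frac{B_0(1)}{E^*},\qquad
\Pr(J_0=\vv)=\frac{\lambda\bar vB_\vv(1)}{E^*},\qquad
\Pr(J_0=r)=\frac{\lambda s_rB_r(1)}{E^*}\quad(a\le r\le b).
\]
Summing (\ref{slot}) over all types and using (\ref{bal}) gives the pgf of the
queue length at an arbitrary slot:
\[
\Ex\,x^{N_0}=\frac{\sum_{r=a}^b(1-x^r)B_r(x)}{E^*\,(1-G(x))},\qquad |x|<1 .
\]

\section{Numerical illustration}\label{NR}
The following case can be solved by inspection, and it shows that each
correction in Remark~\ref{corr} is needed. Let $a=b=1$, $g_1=1$ and
$\lambda=1/2$, and let every service and vacation last one slot, so that
$\rho=1/2$. Starting from an empty queue, every customer enters service right
after arriving. Hence in the steady state $N_k=0$, and slot $k$ is a service
slot exactly when $A_{k-1}=1$.

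\medskip\noindent\textbf{Example 1 (single vacation):} Slot $k$ is a vacation
slot exactly when $(A_{k-2},A_{k-1})=(1,0)$. Therefore
\[
p_{0,1}=\tfrac12,\quad p_{1,1}=0,\quad Q_0=p_{0,0}=\tfrac14,\quad
\tau=\tfrac34,\quad p^+_{0,1}=p^+_{1,1}=\tfrac13,\quad Q_0^+=Q_1^+=\tfrac16 .
\]
Here $\omega=1$, and both (\ref{Estar}) and the printed constant give $E^*=2/3$.
We find $R=(x-1)/3$, so (\ref{pgf}) gives $P^+(x,y)=y(1+x)/3$, as it should.
Relations (\ref{t2}) and (\ref{t4}) give the true values
\[
p_{0,1}=\tfrac14+\tfrac32\cdot\tfrac16=\tfrac12,\qquad
p_{1,1}=\tfrac12-\tfrac32\cdot\tfrac13=0 .
\]
The printed relations give instead
$p_{0,1}=\frac32(\frac14+\frac16)=\frac58$ and $p_{1,1}=-\frac12$. This accounts
for corrections (i) and (ii).

\medskip\noindent\textbf{Example 2 (multiple vacation):} Now
$p_{0,1}=Q_0=1/2$, $p_{0,0}=0$ and $\tau=\omega=1$. Each of $p^+_{0,1}$,
$p^+_{1,1}$, $Q_0^+$, $Q_1^+$ equals $1/4$. Equations (\ref{Estar}) and
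(\ref{t5}) give $E^*=1/2$ and the true value $Q_0=1/2$. The printed constant is
$3/4$, which leads to $Q_0=p_{0,0}=1/3$. This accounts for correction (iii).

\section{Conclusion}
Once the dormant time is cut at arrivals, the stationary
$Geo^X/G^{(a,b)}_n/1$ queue with single or multiple vacations is governed by the
two identities of Lemma~\ref{within} and the rule that selects the next period.
The bivariate pgf of Pradhan and Nandy follows by solving one linear equation.
Their arbitrary-slot relations, in corrected form, follow by comparing
coefficients.

\end{document}
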